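# Does the Label Inference Bound Need Total Variation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Label differential privacy (label-DP) limits how far a label inference attack can outperform the Bayes classifier. Wu, Zhou, Weinberger and Guo proved this by converting label-DP into a total variation bound and transferring that bound to the attacker's utility. In this work, we show that the conversion is unnecessary. We score a guess by its utility on the true label plus its regret on an independent label. Their theorem, at full strength, is then the privacy inequality for swapping the two labels. The proof uses the definition of label-DP once and no other result. Replacing the sum by a product improves the constant to the best possible one for every $(\varepsilon,\delta)$.

## 1 INTRODUCTION

Label-DP (Chaudhuri and Hsu, 2011) protects training labels when the features are public. Public features may already reveal most labels, so an attack should be judged by its *advantage* over the best guess made from the features alone. The main theorem of Wu et al. (2023, Theorem 2) bounds this advantage by

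$$
\eta(\varepsilon,\delta):=1-\frac{2(1-\delta)}{1+e^{\varepsilon}}=\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}
$$

times the expected utility $\beta$ of an attacker who knows the labels.

The proofs known to us have two stages. The first determines how well a test can distinguish adjacent datasets, and the second carries that answer over to label inference. Our starting point is that the desired bound $a\le\eta\beta$ on an advantage $a$ can be rewritten as

$$
\beta+a\;\le\;e^{\varepsilon}(\beta-a)+\delta\cdot2\beta .
$$

This already has the form of a privacy inequality. It suffices to find a score whose mean moves from $\beta+a$ to $\beta-a$ when one label is replaced. Section 3 gives such a score and contains the entire proof. Section 4, which that proof does not need, obtains the optimal constant by the same method.

## 2 PRELIMINARIES

**Notations.** A dataset consists of features $X=(X_1,\dots,X_n)$ and labels $\mathbf y\in\mathcal Y^n$. We write $\mathbf y_{-i}$ for all labels but the $i$th. The label and output spaces are arbitrary, and all sets and functions below are taken to be measurable.

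**Definition 1 (Label-DP).** For $\varepsilon,\delta\ge0$, a mechanism $\mathcal M$ is $(\varepsilon,\delta)$-label-DP if

$$
\mathbb P(\mathcal M(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in S)+\delta
$$

whenever $S$ is a set of outputs and $D'$ is obtained from $D$ by changing one label. It is $(\varepsilon,\delta)$-DP if the same holds when one whole record $(X_i,\mathbf y_i)$ is changed.

**Threat model.** The setting is that of Wu et al. (2023). The features $X$ are fixed and public. The labels are *independently sampled*: given $X$ and $\mathbf y_{-i}$, the label $\mathbf y_i$ has law $\pi_i=\mathbb P(\cdot\mid X_i)$. An attack $\mathcal A$, possibly randomized, sees $X$ and $o=\mathcal M(X,\mathbf y)$ and returns guesses $\hat{\mathbf y}\in\mathcal Y^n$. Its knowledge $\mathcal K$ may also include the laws $\pi_i$.

**Attack utility and advantage.** Guessing $z$ when the label is $y$ earns utility $u(z,y)\in[0,B]$. The best utility on label $y$ and the *regret* of the guess $z$ are

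$$
b(y)=\sup_{z\in\mathcal Y}u(z,y),\qquad r(z,y)=b(y)-u(z,y).
$$

Both $u(z,y)$ and $r(z,y)$ lie in $[0,b(y)]$. For sample $i$, let

$$
p_i=\mathbb E\,u(\hat{\mathbf y}_i,\mathbf y_i),\qquad
\ell_i=\sup_{z\in\mathcal Y}\mathbb E\,u(z,\mathbf y_i),\qquad
\beta_i=\mathbb E\,b(\mathbf y_i).
$$

These are the expected utilities of the attack, of the Bayes classifier, and of an attacker who knows the label. The advantage is

$$
\mathrm{Adv}(\mathcal A,\mathcal K)=\frac1n\sum_{i=1}^n(p_i-\ell_i).
$$

**Existing proofs.** Two earlier arguments are closest to ours.

1. *Total variation* (Wu et al., 2023). The training run is compared with a run in which $\mathbf y_i$ is replaced by a dummy label. By a result imported from Kairouz et al. (2015), the two output laws are within $\eta$ in total variation. That result combines two privacy inequalities, one for an event and one, in the opposite direction, for its complement. The bound is integrated over the level sets of the utility and then averaged over the labels.

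2. *Trade-off functions* (Kulynych et al., 2025). Privacy is first expressed through a convex hypothesis-testing curve $f$. Jensen's inequality then bounds the success of an attack with $[0,1]$-valued utility by $1-f(\text{baseline})$. Maximizing the gap over baselines recovers the constant $\eta$. As stated, this gives Corollary 1 below, without the weights $\beta_i$.

## 3 DOES ONE PRIVACY INEQUALITY SUFFICE?

We now prove the distribution-dependent bound directly from Definition 1.

**Theorem 1** (Wu et al., 2023, Theorem 2). *Let the labels be independently sampled and let $\mathcal M$ be $(\varepsilon,\delta)$-label-DP. Every attack satisfies*

$$
\mathrm{Adv}(\mathcal A,\mathcal K)\le\left(1-\frac{2(1-\delta)}{1+e^\varepsilon}\right)\cdot\frac1n\sum_{i=1}^n\mathbb E_{\mathbf y_i\mid X_i}\Big[\sup_{z\in\mathcal Y}u(z,\mathbf y_i)\Big].
$$

*Proof.* Fix $i$ and drop it from $p_i,\ell_i,\beta_i$. Write $Y=\mathbf y_i$ and $Z=\hat{\mathbf y}_i$, and draw $Y'\sim\pi_i$ independently of everything else.

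*The swap.* Any score with $0\le w(z,y,y')\le c(y,y')$ satisfies

$$
\mathbb E\,w(Z,Y,Y')\le e^\varepsilon\,\mathbb E\,w(Z,Y',Y)+\delta\,\mathbb E\,c(Y,Y'). \tag{1}
$$

Indeed, fix $y,y'$, the other labels, the attack's coins and $t\in[0,1]$. The condition $w(Z,y,y')>t\,c(y,y')$ then defines a set of outputs. Apply Definition 1 to this set, with $i$th label $y$ on the left and $y'$ on the right. Integrating over $t$ and multiplying by $c(y,y')$ turns both probabilities into expectations of $w$. Averaging over the coins, the other labels and independent $y,y'\sim\pi_i$ gives (1).

*The score.* Take

$$
w(z,y,y')=u(z,y)+r(z,y'),\qquad c(y,y')=b(y)+b(y').
$$

With $a=\mathbb E\,u(Z,Y)-\mathbb E\,u(Z,Y')$, inequality (1) reads

$$
\beta+a\le e^\varepsilon(\beta-a)+2\delta\beta,
$$

that is, $a\le\eta\beta$. Since $Y'$ is independent of $Z$, we have $\mathbb E\,u(Z,Y')\le\ell$, so $p-\ell\le a\le\eta\beta$. Average over $i$. $\square$

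Since $\beta_i\le B$, the distribution-free bound follows.

**Corollary 1.** *In the setting of Theorem 1, $\mathrm{Adv}(\mathcal A,\mathcal K)\le\eta(\varepsilon,\delta)\,B$.*

**Interpretation of the proof.** Whatever the guess, the score and the swapped score add up to $b(y)+b(y')$. An attack can therefore only divide an expected total of $2\beta$ between them, and $a$ is half the gap between the two shares. When $\delta=0$, label-DP says that one share is at most $e^\varepsilon$ times the other. This explains the constant $(e^\varepsilon-1)/(e^\varepsilon+1)$.

### 3.1 From Label-DP to DP

Wu et al. (2023, Theorem 3) give a separate proof for an attacker who sees only $o$. There the records $(X_i,\mathbf y_i)$ are independent and $\mathcal M$ is $(\varepsilon,\delta)$-DP. The claim is the bound of Theorem 1, with the expectations defining $p_i,\ell_i,\beta_i$ taken over the features as well.

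Our proof covers this case with one change. Let $Y'$ be the label of an independent copy of the $i$th record, and derive (1) by fixing and swapping whole records. The second half of the proof is unchanged.

## 4 THE SAME SWAP GIVES THE OPTIMAL CONSTANT

Inequality (1) retains information that the total variation bound discards. To use it, we multiply utility and regret instead of adding them.

**Theorem 2.** *In the setting of Theorem 1, let $\delta\le1$ and $s=\sqrt{\delta+(1-\delta)e^\varepsilon}$. Every attack satisfies*

$$
\mathrm{Adv}(\mathcal A,\mathcal K)\le\left(1-\frac{2(1-\delta)}{1+s}\right)\cdot\frac1n\sum_{i=1}^n\beta_i .
$$

*For each $(\varepsilon,\delta)$, no smaller constant holds for all label spaces, distributions, utilities, mechanisms and attacks.*

*Proof.* Keep the notation above and apply (1) with

$$
w(z,y,y')=u(z,y)\,r(z,y'),\qquad c(y,y')=b(y)\,b(y').
$$

For every fixed $z$, we have $\mathbb E\,r(z,Y')\ge\beta-\ell$ and $\mathbb E\,u(z,Y')\le\ell$. Averaging over $Y'$ first on both sides therefore gives

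$$
p(\beta-\ell)\le e^\varepsilon\,\ell(\beta-p)+\delta\beta^2. \tag{2}
$$

If $\beta=0$, then $p=\ell=0$. Otherwise rescale $u$ so that $\beta=1$, and let $x=(\ell+1-p)/2\ge0$. Subtract $\ell(1-p)$ from both sides of (2) and use $\ell(1-p)\le x^2$:

$$
1-2x=p-\ell\le(e^\varepsilon-1)x^2+\delta .
$$

Thus $2x+(e^\varepsilon-1)x^2\ge1-\delta$. The left side is strictly increasing for $x\ge0$. It equals $1-\delta$ at $x_0=(1-\delta)/(1+s)$, because $(e^\varepsilon-1)x_0=s-1$. Hence $x\ge x_0$, which in the original scale says $p-\ell\le(1-2x_0)\beta$. Average over $i$. Optimality is proved in Appendix A. $\square$

**Interpretation of Theorem 2.** The bound is that of Theorem 1 with $e^\varepsilon$ replaced by $s\le e^{\varepsilon/2}$. The constant is strictly smaller whenever $\varepsilon>0$ and $\delta<1$. For $\delta=0$ it falls from $\tanh(\varepsilon/2)$ to $\tanh(\varepsilon/4)$.

No argument that keeps only the total variation bound can achieve this. That bound is exactly $(0,\eta)$-label-DP, for which Theorem 2 shows the best constant to be $\eta$ itself.

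## 5 DISCUSSION AND CONCLUSION

Wu et al. (2023) formulated and proved Theorem 1. We have shown that it is a single privacy inequality for the score "utility plus regret". This removes the dummy label and the separate hypothesis-testing stage. It also needs none of the convexity or optimization used by Kulynych et al. (2025).

The tools have clear precedents. Swapping a sample with an independent copy is standard in stability and generalization arguments (Bousquet and Elisseeff, 2002; Bassily et al., 2016), and (1) is the usual expectation form of privacy applied to such a swap. Guerra-Balboa et al. (2024) use a resampled record as a baseline for reconstruction attacks. Our threshold $t$ does the job of the tail integral in Wu et al. (2023), and regret plays the part of the complementary event in Kairouz et al. (2015). Our contribution is the choice of scores that makes one use of (1) sufficient.

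Theorem 2 also has antecedents. For $\delta=0$ and success-or-failure utilities, (2) is the familiar comparison of posterior and prior odds. Laud and Pankova (2019) derive it and optimize over the prior, so we do not claim the value $\tanh(\varepsilon/4)$ as new. Mahloujifar et al. (2024) compare hits with misses under uniform priors. Swanberg et al. (2025) extend the odds bound to many targets and to approximate privacy. We have not seen (2) stated for general utilities with its optimal dependence on $\delta$.

**Limitations.** The original proof is already elementary, so the saving is one stage of a short argument. We still require independently sampled labels. The optimality in Theorem 2 is a worst-case statement over growing label spaces, and a particular task may admit a smaller bound.

## A Proof of Optimality in Theorem 2

We use the subset selection mechanism (see Ye and Barg, 2018), with its bias adjusted to allow for $\delta$.

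*Data construction.* Let $n=1$, fix integers $1\le k<m$, and write $[m]=\{1,\dots,m\}$. Let $\mathcal Y$ consist of the elements of $[m]$ and its $k$-element subsets. The true label is uniform on $[m]$. Set $u(T,y)=1$ when $T$ is a $k$-subset and $y\in T$, and set $u=0$ otherwise. Then $\beta=1$ and $\ell=k/m$.

*Mechanism and attack.* Let

$$
p=\min\left\{1,\ \frac{e^\varepsilon\ell+\delta(1-1/m)}{1+(e^\varepsilon-1)\ell}\right\},
$$

so that $\ell\le p\le1$. On label $y\in[m]$, the mechanism releases with probability $p$ a uniform $k$-subset containing $y$, and otherwise a uniform $k$-subset avoiding $y$. Any label outside $[m]$ is treated as the label $1$. The attack guesses the released subset, so its advantage is $p-\ell$.

*Privacy.* Relative to the uniform law on $k$-subsets, the output law $P_y$ has density $p/\ell$ on subsets containing $y$. On the others it has density $(1-p)/(1-\ell)\le p/\ell$. For distinct $y,y'\in[m]$, the density of $P_y$ can therefore exceed that of $P_{y'}$ only on subsets that contain $y$ and avoid $y'$. These have uniform probability

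$$
\frac{k(m-k)}{m(m-1)}=\frac m{m-1}\,\ell(1-\ell).
$$

Hence every set $S$ of outputs satisfies

$$
P_y(S)-e^\varepsilon P_{y'}(S)\le\frac m{m-1}\max\big\{0,\ p(1-\ell)-e^\varepsilon\ell(1-p)\big\}\le\delta,
$$

where the last step is the choice of $p$. The mechanism is thus $(\varepsilon,\delta)$-label-DP.

*Limit.* Let $m\to\infty$ with $k/m\to x_0$, which is possible because $0\le x_0\le1/2$. The identities $(e^\varepsilon-1)x_0=s-1$ and $(1+s)x_0=1-\delta$ give

$$
1+(e^\varepsilon-1)x_0=s,\qquad e^\varepsilon x_0+\delta=s(1-x_0).
$$

So $p\to1-x_0$, and the advantage tends to $1-2x_0$, the constant in Theorem 2. $\square$
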